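\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newtheorem{remark}{Remark}

\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bE}{\boldsymbol{\mathcal{E}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Robust Identifiability via the Schwarz Lemma]{Robust Identifiability of Bow-Free Linear Structural Equation Models via the Schwarz Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
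We revisit the recovery of edge weights in a linear structural equation model (LSEM) from an inaccurate covariance matrix. For bow-free models with $n$ vertices and degree at most $k$, Sankararaman, Louis and Goyal (2020) gave a sufficient condition under which the condition number of recovery is $O(n^2/\sqrt{k})$. Their proof follows the error through every step of the recovery algorithm, using perturbation bounds for matrix inverses. In this work, we give a short proof of their theorem. For $k\ge 2$ we do not follow the error at all. We check that the output of the algorithm stays \emph{bounded} when the noise is scaled by a complex number in a suitable disc, and the Schwarz lemma turns this into the error bound. The case $k=1$ is a scalar contraction estimate. The resulting bound is $300\,n^2/\sqrt{k}$ for all $n\ge 10$.
\end{abstract}

\maketitle

\section{Introduction}

A basic task in causal inference is to measure the strength of causal effects from observational data. In a \emph{linear structural equation model} (LSEM; see \cite{Bollen}), the causal hypothesis is a mixed graph $G=(V,E,F)$ on $n$ vertices, with an acyclic set $E$ of directed edges and a set $F$ of bidirected edges. The observed random vector $\mathbf{X}\in\mathbb{R}^n$ satisfies
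\[
  \mathbf{X}=\bL^T\mathbf{X}+\eta,
\]
where $\eta$ is centered Gaussian noise with covariance matrix $\bO$. The weight $\Lambda_{u,v}$ vanishes unless $u\to v$ is in $E$. For $u\ne v$, the entry $\Omega_{u,v}$ vanishes unless $u\leftrightarrow v$ is in $F$. The covariance matrix $\bS$ of $\mathbf{X}$ is tied to these parameters by
\begin{equation}\label{eq:cov}
  (\bI-\bL)^T\,\bS\,(\bI-\bL)=\bO .
\end{equation}

The graph is \emph{bow-free} if no two vertices are joined by edges of both kinds. On such graphs $\bS$ generically determines $\bL$ (\cite{BP}), and the algorithm of Foygel, Draisma and Drton \cite{FDD} finds $\bL$ by solving one linear system per vertex. Each system is built from the solutions of earlier ones, so an error in $\bS$ might be amplified at every step. The main theorem of Sankararaman, Louis and Goyal \cite{SLG20} rules this out under a form of diagonal dominance: the condition number of recovery is $O(n^2/\sqrt{k})$, where $k$ bounds the degrees.

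Their proof compares the exact run of the algorithm with the perturbed run. It carries three estimates through an induction, for the errors in the coefficient matrices, in the right-hand sides and in the solutions. It then needs three lemmas on perturbed inverses, bounds on second-order terms, and the solution of an inequality in which the error constant appears on both sides. Bounding only the \emph{size} of the output is far easier, which suggests the following question.
\begin{quote}
  \emph{Does a bound on the recovered weights already imply a bound on their error?}
\end{quote}

\xhdr{Our contributions and discussion.}
We show that it does, provided that the noise is allowed to be complex, and we obtain a short proof of the main theorem of \cite{SLG20} (Theorem~\ref{thm:main} below). We multiply the noise by a complex parameter. For $k\ge2$, an induction on a single inequality shows that the recovered weights stay bounded as this parameter ranges over a disc. They are rational functions of the parameter, so the Schwarz lemma bounds their error linearly in the noise. The induction never compares two runs and never expands an inverse. For $k=1$ the algorithm is a scalar recurrence, which we treat by the mean value theorem. The Schwarz lemma is the only tool we use beyond elementary linear algebra and calculus.

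The proof gives an explicit constant. For $k\ge 2$ it also gives an error bound under weaker assumptions, for noise that need not shrink with $n$ (Remark~\ref{rem:more}). We do not revisit the separate result of \cite{SLG20} on randomly generated parameters.

\xhdr{Related work.}
Condition numbers in causal inference were studied by Schulman and Srivastava \cite{SS} for semi-Markovian models; see also \cite{GKSS}. For LSEMs, \cite{SLG19} treats bow-free paths and \cite{SLG20} treats general bow-free graphs. The latter has a conference version \cite{SLG22}; our statement and comparisons refer to the arXiv version. Recently, Mareis, Sturma and Drton \cite{MSD} derived the asymptotic distribution of the estimator of \cite{FDD} by a first-order recursion along the graph. Their work concerns sampling noise, whereas the noise here is adversarial.

Several of our ingredients come from earlier work. The analysis of paths in \cite{SLG19} starts with an inductive bound on the size of the perturbed weights, and then bounds their error by a second induction. Our Lemma~\ref{lem:bounded} is a complex, matrix-valued analogue of the first step, and our observation is that it makes the second step unnecessary. Lemma~\ref{lem:paths} follows the strategy of that second step. We prove it because \cite{SLG19} assumes $\alpha\le 1/5$ for the dominance parameter $\alpha$, which here may be close to $1/2$. The estimate \eqref{eq:block}, reproved in one line, is from \cite{SLG20}. Finally, deducing insensitivity from boundedness on a complex domain is a classical device of perturbation theory (\cite{Kato}). Regts \cite{Regts} uses it to derive spatial mixing from the absence of zeros of partition functions. We are not aware of an earlier use of it for LSEMs.

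\section{Preliminaries}

\xhdr{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Transposes are taken without conjugation and preserve both norms. A matrix $\mathbf{M}$ with at most $k$ columns satisfies $\|\mathbf{M}\|\le\|\mathbf{M}\|_{\mathrm F}\le\sqrt{k}\,\|\mathbf{M}\|$. The submatrix with rows $I$ and columns $J$ is $\mathbf{M}_{[I,J]}$, and terms with an empty index set count as zero. When a vertex $v$ is under discussion, $P:=\pa(v)$ is its set of parents and $S:=\pa(P)$ is the set of their parents. We assume that $E\neq\emptyset$. As in \cite{SLG20}, asymptotic notation refers to $n\to\infty$.

\begin{definition}[$k$-bow-free graphs]
A bow-free graph is \emph{$k$-bow-free} if each vertex has at most $k$ incoming and at most $k$ outgoing directed edges.
\end{definition}

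\begin{definition}[Relative $\ell_\infty$-condition number]\label{def:cond}
Let
\[
  \Rel(\mathbf{M},\tilde{\mathbf{M}}):=\max_{i,j:\;M_{i,j}\ne0}\frac{|\tilde M_{i,j}-M_{i,j}|}{|M_{i,j}|}.
\]
A real matrix $\tilde\bS$ is an \emph{admissible perturbation} of $\bS$ if it vanishes wherever $\bS$ does and $0<\Rel(\bS,\tilde\bS)<n^{-4}$. Writing $\tilde\bL$ for the weights that the algorithm below recovers from $\tilde\bS$, we set
\[
  \kappa(\bL,\bS):=\sup_{\tilde\bS\text{ admissible}}\ \frac{\Rel(\bL,\tilde\bL)}{\Rel(\bS,\tilde\bS)} .
\]
\end{definition}

We will see that, under our assumptions, $\tilde\bL$ exists for every admissible $\tilde\bS$. The definition in \cite{SLG20} takes an essential supremum, which is no larger.

\subsection{Background from Prior Work}
We use the algorithm of \cite{FDD} in the form analyzed in \cite[Section 3.1]{SLG20}; see also Remark~\ref{rem:htr}.

\begin{definition}[Parameter recovery algorithm]\label{def:alg}
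The input is an $n\times n$ matrix $\mathbf{M}$, possibly complex. Start with $\mathbf{W}=0$ and visit the vertices $v$ with $P\ne\emptyset$ in topological order. At $v$, let $\mathbf{L}:=\mathbf{W}_{[S,P]}$ hold the weights already found for the edges entering $P$, and put
\begin{equation}\label{eq:step}
  \mathbf{A}:=\mathbf{M}_{[P,P]}-\mathbf{L}^T\mathbf{M}_{[S,P]},\qquad
  \mathbf{b}:=\mathbf{M}_{[P,v]}-\mathbf{L}^T\mathbf{M}_{[S,v]},\qquad
  \mathbf{W}_{[P,v]}:=\mathbf{A}^{-1}\mathbf{b}.
\end{equation}
The algorithm \emph{succeeds} if every such $\mathbf{A}$ is invertible, and it then outputs $\mathbf{W}$.
\end{definition}

If the algorithm succeeds on $\bS$, its output is $\bL$. Indeed, bow-freeness gives $\bO_{[P,v]}=0$. Once $\mathbf{L}=\bL_{[S,P]}$, the $[P,v]$ block of \eqref{eq:cov} therefore reads $\mathbf{b}-\mathbf{A}\bL_{[P,v]}=0$, and the claim follows by induction.

We also need the following textbook fact, which is the maximum principle applied to $g(z)/z$.

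\begin{fact}[Schwarz lemma; see \cite{Ahlfors}]\label{fact:schwarz}
Let $g$ be holomorphic on a neighborhood of the disc $|z|\le R$, with $g(0)=0$ and $|g|\le B$ on the disc. Then $|g(z)|\le B|z|/R$ on the disc.
\end{fact}

\section{Parameter Recovery with Adversarial Noise}

In this section, we state the assumptions of \cite{SLG20} and prove their theorem.

\begin{model}\label{mod:main}
There are numbers $\kappa_0\ge1$, $0<\alpha<1$, $0\le\beta<1$ and $0<\lambda<n^2$ such that the following hold at every vertex $v$ with $P\ne\emptyset$.
\begin{enumerate}[label=\textbf{(A.\arabic*)}]
\item \textbf{Input condition number.} $\|\bS_{[P,P]}\|\,\|(\bS_{[P,P]})^{-1}\|\le\kappa_0$.
\item \textbf{Diagonal dominance.} Each of $\bS_{[P,v]}$, $\bS_{[S,P]}$ and $\bS_{[S,v]}$ has norm at most $\alpha\|\bS_{[P,P]}\|$.
\item \textbf{Normalized parameters.} $\|\bL_{[S,P]}\|\le\beta$, and $|\Lambda_{u,v}|\ge1/\lambda$ for all $u\in P$.
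\end{enumerate}
An adversary chooses an admissible perturbation $\tilde\bS=\bS+\bE$. We put $\gamma:=\sqrt{k}\,\Rel(\bS,\tilde\bS)$, so that
\begin{equation}\label{eq:noise}
  |\mathcal{E}_{i,j}|\le\frac{\gamma}{\sqrt{k}}\,|\Sigma_{i,j}|\quad\text{for all }i,j,
  \qquad\text{and}\qquad 0<\gamma<\frac{\sqrt{k}}{n^4}.
\end{equation}
\end{model}

\xhdr{Comments on the assumptions.}
The model of \cite{SLG20} further requires $\gamma<n^{-4}$ and $\gamma\le1/(2\kappa_0)$. We do not need to impose either restriction. The assumptions and the output of the algorithm are unchanged when $\bS$ and $\bE$ are multiplied by the same positive number. So, when analyzing the step at one vertex, we may assume that $\|\bS_{[P,P]}\|=1$.

\begin{theorem}[{\cite[Theorem 1]{SLG20}}, with an explicit constant]\label{thm:main}
Let $G$ be $k$-bow-free, and suppose that Model~\ref{mod:main} holds with
\begin{equation}\label{eq:premise}
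  \alpha\beta\kappa_0<0.99
  \qquad\text{and}\qquad
  \frac{\alpha\kappa_0}{1-\alpha\beta\kappa_0}
  \left(1+\frac{\kappa_0(1+\beta)}{1-\alpha\beta\kappa_0}\right)<\frac{0.99}{k}.
\end{equation}
Then $\kappa(\bL,\bS)=O(n^2/\sqrt{k})$. More precisely, for $n\ge10$ the algorithm succeeds on every admissible perturbation, and
\[
  \kappa(\bL,\bS)\le \frac{300\,\lambda}{\sqrt{k}}<\frac{300\,n^2}{\sqrt{k}}.
\]
\end{theorem}

For the proof we place the exact and the perturbed input on the complex line
\[
  \bS(z):=\bS+\frac{z}{\gamma}\,\bE ,\qquad z\in\mathbb{C},
\]
so that $\bS(0)=\bS$ and $\bS(\gamma)=\tilde\bS$. Let $\bL(z)$ be the output of the algorithm on $\bS(z)$. Our main lemma bounds its size. The second lemma covers the scalar case. Both assume Model~\ref{mod:main}.

\begin{lemma}\label{lem:bounded}
Let $k\ge2$ and $\alpha\kappa_0\le1/\sqrt{8k}$. If $|z|\le R:=1/(50\kappa_0)$, then the algorithm succeeds on $\bS(z)$, and $\|\bL(z)_{[P,v]}\|\le\sqrt8\,\alpha\kappa_0$ at every vertex $v$.
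\end{lemma}

\begin{lemma}\label{lem:paths}
Let $k=1$, $2\alpha\le(1-\alpha\beta)^2$ and $\gamma\le10^{-4}$. Then the algorithm succeeds on $\tilde\bS$, and $|\tilde\Lambda_{u,v}-\Lambda_{u,v}|\le100\gamma$ for every edge $u\to v$.
\end{lemma}

\xhdr{Proof outline.}
By Lemma~\ref{lem:bounded}, each recovered weight has size $O(\alpha\kappa_0)$ on a disc of radius $1/(50\kappa_0)$. By the Schwarz lemma it moves by $O(\alpha\kappa_0^2\gamma)$ between $z=0$ and $z=\gamma$. The premise \eqref{eq:premise} makes this $O(\gamma/k)$, which is the bound we need.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left-hand side of the second inequality in \eqref{eq:premise} equals
$\alpha\kappa_0\bigl(1+\kappa_0+(1-\alpha)\beta\kappa_0\bigr)/(1-\alpha\beta\kappa_0)^2$.
Since $0<1-\alpha\beta\kappa_0\le1-\alpha\beta$, we obtain
\begin{equation}\label{eq:weak}
  k\,\alpha\kappa_0(1+\kappa_0)<(1-\alpha\beta)^2\le1 .
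\end{equation}
Let $n\ge10$ and fix an edge $u\to v$. As $|\Lambda_{u,v}|\ge1/\lambda$ and $\Rel(\bS,\tilde\bS)=\gamma/\sqrt{k}$, it suffices to show that the algorithm succeeds on $\tilde\bS$ and that
\begin{equation}\label{eq:goal}
  |\tilde\Lambda_{u,v}-\Lambda_{u,v}|\le 300\,\gamma/k .
\end{equation}
For $k=1$ this follows from Lemma~\ref{lem:paths}, whose hypotheses hold by \eqref{eq:noise} and \eqref{eq:weak}.

Let $k\ge2$. By \eqref{eq:weak} we have $\alpha\kappa_0^2<1/k$ and $\alpha\kappa_0<1/(2k)\le1/\sqrt{8k}$, so Lemma~\ref{lem:bounded} applies. At $z=0$ it gives $\bL(0)=\bL$ and
$n^{-2}<|\Lambda_{u,v}|\le\sqrt8\,\alpha\kappa_0<\sqrt8/(k\kappa_0)$. Hence
\[
  \gamma<\frac{\sqrt{k}}{n^4}<\frac{\sqrt{8/k}}{n^2\kappa_0}\le\frac{2}{100\,\kappa_0}=R ,
\]
and in particular the algorithm succeeds on $\tilde\bS=\bS(\gamma)$.

Now consider $g(z):=\Lambda(z)_{u,v}-\Lambda_{u,v}$. All the matrices inverted in \eqref{eq:step} are nonsingular for $|z|\le R$. By Cramer's rule, applied at each step, $g$ is therefore a rational function with no pole in this disc. It vanishes at $0$, and Lemma~\ref{lem:bounded} gives $|g|\le2\sqrt8\,\alpha\kappa_0\le6\alpha\kappa_0$ on the disc. By Fact~\ref{fact:schwarz},
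\begin{equation}\label{eq:schwarz}
  |\tilde\Lambda_{u,v}-\Lambda_{u,v}|=|g(\gamma)|\le 6\alpha\kappa_0\cdot\frac{\gamma}{R}=300\,\alpha\kappa_0^2\,\gamma .
\end{equation}
Since $\alpha\kappa_0^2<1/k$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bounded}}

\begin{proof}
We use induction in topological order. Consider the step \eqref{eq:step} at $v$, with input $\bS(z)$ and with $\|\bS_{[P,P]}\|=1$. The matrix $\mathbf{L}$ has at most $k$ columns. Each is zero or is a previously computed vector padded with zeros. Thus
\[
  \|\mathbf{L}\|\le\|\mathbf{L}\|_{\mathrm F}\le\sqrt{8k}\,\alpha\kappa_0\le1 .
\]
By \eqref{eq:noise}, every block with at most $k$ columns satisfies
\begin{equation}\label{eq:block}
  \|\bS(z)_{[I,J]}-\bS_{[I,J]}\|\le\frac{|z|}{\sqrt{k}}\,\|\bS_{[I,J]}\|_{\mathrm F}\le\frac{0.02}{\kappa_0}\,\|\bS_{[I,J]}\| .
\end{equation}
With (A.1), this gives $\|\bS(z)_{[P,P]}\,\mathbf{x}\|\ge0.98/\kappa_0$ for every complex unit vector $\mathbf{x}$. With (A.2), it shows that the blocks $[P,v]$, $[S,P]$ and $[S,v]$ of $\bS(z)$ have norm at most $1.02\alpha$. Since $\alpha\kappa_0\le1/\sqrt{8k}\le1/4$, the triangle inequality yields
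\[
  \|\mathbf{A}\mathbf{x}\|\ge\frac{0.98}{\kappa_0}-1.02\alpha\ge\frac{0.725}{\kappa_0}
  \qquad\text{and}\qquad
  \|\mathbf{b}\|\le2.04\alpha .
\]
So $\mathbf{A}$ is invertible, and $\|\mathbf{A}^{-1}\mathbf{b}\|\le\frac{2.04}{0.725}\,\alpha\kappa_0<2.82\,\alpha\kappa_0<\sqrt8\,\alpha\kappa_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:paths}}

For $k=1$ the premise allows $\alpha$ to be close to $1/2$, which is too large for the estimate above. Here each step is a function of one real variable, and we check that it is a contraction.

\begin{proof}
Note that $\alpha\le1/2\le1-\alpha\beta$. We use induction in topological order. Consider an edge $u\to v$, normalize $\Sigma_{u,u}=1$, and let $s$ be the parent of $u$. Put $y:=\Lambda_{s,u}$, $\tilde y:=\tilde\Lambda_{s,u}$ and
\[
  f(t):=\frac{\Sigma_{u,v}-t\,\Sigma_{s,v}}{\Sigma_{u,u}-t\,\Sigma_{s,u}},
\]
and define $\tilde f$ in the same way from $\tilde\bS$. If $u$ has no parent, read all entries indexed by $s$ as $0$. We have $|y|\le\beta$ by (A.3), and $|\tilde y-y|\le100\gamma\le0.01$ by induction. So $y$ and $\tilde y$ lie in the interval $|t|\le\beta+0.01$.

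On this interval, (A.2) shows that the numerator of $f$ has absolute value at most $1.01$, and that the denominator is at least $1-\alpha\beta-0.01\alpha\ge0.99(1-\alpha\beta)\ge0.49$. Hence $|f|\le3$ and
\[
  |f'(t)|=\frac{|\Sigma_{u,v}\Sigma_{s,u}-\Sigma_{s,v}|}{(1-t\,\Sigma_{s,u})^2}
  \le\frac{1.5\,\alpha}{0.99^2\cdot2\alpha}<0.8 .
\]
Passing from $f$ to $\tilde f$ changes the numerator and the denominator by at most $2\gamma$ each. The new denominator is thus at least $0.4$, so the step succeeds, and $|\tilde f-f|\le(2\gamma+3\cdot2\gamma)/0.4=20\gamma$. By \eqref{eq:step} and the mean value theorem,
\[
  |\tilde\Lambda_{u,v}-\Lambda_{u,v}|=|\tilde f(\tilde y)-f(y)|\le20\gamma+0.8\cdot100\gamma=100\gamma . \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We record two by-products.

\begin{remark}[Weaker assumptions]\label{rem:more}
The proofs of Lemma~\ref{lem:bounded} and of \eqref{eq:schwarz} use only (A.1), (A.2), the in-degree bound $k\ge2$, the entrywise noise bound in \eqref{eq:noise}, and the inequalities $\alpha\kappa_0\le1/\sqrt{8k}$ and $\gamma\le1/(50\kappa_0)$. Under these conditions alone, every weight is recovered to within $300\,\alpha\kappa_0^2\gamma$, whatever the size of the graph. By comparison, \eqref{eq:premise} forces $\alpha\kappa_0(1+\kappa_0)<1/k$.
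\end{remark}

\begin{remark}[Half-treks]\label{rem:htr}
The algorithm as stated in \cite{FDD} subtracts the correction in row $p\in P$ of \eqref{eq:step} only when there is a \emph{half-trek} from $v$ to $p$. This is a directed path, possibly of length zero, that ends at $p$ and starts at $v$ or at a bidirected neighbor of $v$. Our proof covers this variant too. For the other $p$ we have $[\bS(\bI-\bL)]_{p,v}=[(\bI-\bL)^{-T}\bO]_{p,v}=0$, so the true weights still solve the system. The variant replaces some columns of $\mathbf{L}$ by zero. In Lemma~\ref{lem:bounded} this cannot increase $\|\mathbf{L}\|_{\mathrm F}$, and in Lemma~\ref{lem:paths} it amounts to the case where $u$ has no parent.
\end{remark}

\section{Conclusion}

We have reproved the robust identifiability theorem of \cite{SLG20}, replacing its matrix error analysis by a bound on the size of the output and one application of the Schwarz lemma. The passage from size to error uses only that the output is a rational function of $\bS$. The same is true of the estimator of \cite{FDD} on every half-trek identifiable graph, including graphs with bows or cycles. It would be interesting to find natural conditions under which it stays bounded on a complex disc for those graphs as well.

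\begin{thebibliography}{99}

\bibitem{Ahlfors}
{\sc Ahlfors, L.~V.}
\newblock {\em Complex Analysis}, 3rd ed.
\newblock McGraw-Hill, 1979.

\bibitem{Bollen}
{\sc Bollen, K.~A.}
\newblock {\em Structural Equations with Latent Variables}.
\newblock Wiley, 1989.

\bibitem{BP}
{\sc Brito, C., and Pearl, J.}
\newblock A new identification condition for recursive models with correlated errors.
\newblock {\em Structural Equation Modeling 9}, 4 (2002), 459--474.

\bibitem{FDD}
{\sc Foygel, R., Draisma, J., and Drton, M.}
\newblock Half-trek criterion for generic identifiability of linear structural equation models.
\newblock {\em Annals of Statistics 40}, 3 (2012), 1682--1713.

\bibitem{GKSS}
{\sc Gordon, S.~L., Kumar, V.~M., Schulman, L.~J., and Srivastava, P.}
\newblock Condition number bounds for causal inference.
\newblock In {\em Uncertainty in Artificial Intelligence} (2021), PMLR 161, pp.~1948--1957.

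\bibitem{Kato}
{\sc Kato, T.}
\newblock {\em Perturbation Theory for Linear Operators}.
\newblock Springer, 1966.

\bibitem{MSD}
{\sc Mareis, L., Sturma, N., and Drton, M.}
\newblock Semiparametric inference for half-trek estimators in linear structural equation models.
\newblock arXiv:2606.26931 (2026).

\bibitem{Regts}
{\sc Regts, G.}
\newblock Absence of zeros implies strong spatial mixing.
\newblock arXiv:2111.04809 (2021).

\bibitem{SLG19}
{\sc Sankararaman, K.~A., Louis, A., and Goyal, N.}
\newblock Stability of linear structural equation models of causal inference.
\newblock In {\em Uncertainty in Artificial Intelligence} (2019), PMLR 115, pp.~323--333. arXiv:1905.06836.

\bibitem{SLG20}
{\sc Sankararaman, K.~A., Louis, A., and Goyal, N.}
\newblock Robust identifiability in linear structural equation models of causal inference.
\newblock arXiv:2007.06869 (2020).

\bibitem{SLG22}
{\sc Sankararaman, K.~A., Louis, A., and Goyal, N.}
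\newblock Robust identifiability in linear structural equation models of causal inference.
\newblock In {\em Uncertainty in Artificial Intelligence} (2022), PMLR 180, pp.~1728--1737.

\bibitem{SS}
{\sc Schulman, L.~J., and Srivastava, P.}
\newblock Stability of causal inference.
\newblock In {\em Uncertainty in Artificial Intelligence} (2016).

\end{thebibliography}

\end{document}
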